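# OPTIMAL AVERAGING OF AN ARBITRARY FAMILY OF NONEXPANSIVE MAPPINGS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well one convex combination can represent an arbitrary family $\{T_\lambda\}$ of nonexpansive mappings of $\mathbb R^d$ with a common fixed point. For $d\ge4$ and $0<\varepsilon\le1$, there is a finite convex combination $S$ such that, within unit distance of that point, $\|x-Sx\|<c_d\varepsilon^{(d+1)/2}$ forces $\sup_\lambda\|x-T_\lambda x\|<\varepsilon$. No regularity of the family is assumed, and the order is best possible even for projections. The optimal order is $\varepsilon^2$ for $d=2$, and $\varepsilon^2$ up to a logarithm for $d=3$. For $d\ge4$, an integral test characterizes the moduli that one countable combination can always attain at all tolerances. With suitable weights, the hybrid steepest descent method then reduces all residuals at the rate $n^{-\min\{1/2,\,2/(d+1)\}}$, up to logarithms, for every $d\ge2$. In the worst case, no preassigned summable weights and nonsummable step sizes give a better exponent.

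*Mathematics Subject Classification.* 47H09, 47J25, 90C34.

*Key words and phrases.* Common fixed points, Property $(\mathscr A)$, optimal weights, hybrid steepest descent method, lower bounds.

## 1. Introduction

Let $\mathcal T=\{T_\lambda:\lambda\in\Lambda\}$ be a family of nonexpansive mappings of a real Hilbert space whose common fixed point set $\operatorname{Fix}(\mathcal T)$ is nonempty. Minimizing a smooth strongly convex function over this set is an instance of the variational inequality problem

$$\text{find }x^*\in\operatorname{Fix}(\mathcal T)\quad\text{with }\langle Fx^*,z-x^*\rangle\ge0\text{ for all }z\in\operatorname{Fix}(\mathcal T),\tag{1.1}$$

where $F$ is strongly monotone and Lipschitz continuous.

Yamada [17] solved (1.1) for suitable finite families by the hybrid steepest descent method. A countable family can be replaced by an average $S=\sum_iw_iT_i$ with positive weights, because $\operatorname{Fix}(S)=\bigcap_i\operatorname{Fix}(T_i)$ by a lemma of Bruck [2]; see also [5]. For an arbitrary family, Sahu, Shi, Wong and Yao [16] studied the iteration

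$$y_n=\theta_nx_n+(1-\theta_n)S_nx_n,\qquad x_{n+1}=(I-\alpha_n\mu F)y_n.\tag{1.2}$$

They link the auxiliary mappings $S_n$ to $\mathcal T$ through *Property $(\mathscr A)$*: along bounded sequences, $\|x_n-S_nx_n\|\to0$ implies $\|x_n-T_\lambda x_n\|\to0$ for every $\lambda$. For countable families they use the normalized partial sums of $\sum_iw_iT_i$, and they raise the question of constructing auxiliary mappings for uncountable ones.

In this paper, we ask how strong a form of Property $(\mathscr A)$ averages can provide when the weights are chosen as well as possible. Place a common fixed point at the origin and put

$$r(x)=\sup_{\lambda\in\Lambda}\|x-T_\lambda x\|.$$

The standard estimate, in the form needed here, is

$$\sum_iw_i\|x-T_ix\|^2\le2\|x\|\,\|x-Sx\|;\tag{1.3}$$

compare Cegielski and Zalas [4, Proposition 4.5] and [3, Fact 2.7]. It deteriorates with the number of mappings. On the unit ball of $\mathbb R^d$, combining it with an $\varepsilon$-net gives an average for which $r(x)\ge\varepsilon$ implies $\|x-Sx\|\ge c\varepsilon^{d+2}$. For projections onto hyperplanes, the Kiefer–Wolfowitz theorem on optimal designs [9] gives the exponent $2$.

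For general infinite families, known rates rest on a regularity hypothesis involving the weights. Examples are the linear regularity condition of Necoara, Richtárik and Patrascu [14], the related condition of Hermer, Luke and Sturm [8], and the weighted error bound of [18]. Rates for Halpern's iteration under an assumed Hölder error bound are given in [1].

We make no such hypothesis, and show that for $d\ge2$ the optimal exponent is

$$p=\max\Big\{2,\frac{d+1}2\Big\}.\tag{1.4}$$

For a fixed tolerance, our upper and lower bounds agree up to constants when $d\ne3$. When $d=3$ they differ by a logarithm. This logarithm is necessary in the slightly wider setting of Section 2, but we do not decide whether it is necessary for self-mappings of $\mathbb R^3$. The bounds do not depend on the size of the family, so they also improve on (1.3) for large finite families.

The main step is a maximal inequality valid for every average $S$: most of the weight lies on mappings that almost fix *all* approximate fixed points of $S$ in the unit ball. It resembles the total sensitivity bounds of Langberg and Schulman [10], except that our displacements are vectors and may cancel in $x-Sx$. To prove it, we parametrize approximate fixed points by a resolvent, following Minty [12], and view them from a surrounding sphere, as Dudley [6] did for convex bodies. The mapping in Nash's equilibrium proof [13] then produces weights for which no mapping is exceptional. This is an existence argument, and we make no claim about the cost of computing the weights.

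Section 2 collects notation and known lemmas. In Section 3, we construct the averages. Section 4 contains the examples showing sharpness. In Section 5, we obtain the optimal convergence exponent of (1.2) with summable weights. Section 6 illustrates the roles of the weights and of the dimension.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space, $V$ a subspace of finite dimension $d\ge2$, and $P$ the orthogonal projection onto $V$. Write $B_R=\{x\in V:\|x\|\le R\}$.

A *family* is a nonempty set $\mathcal T$ of nonexpansive mappings $V\to\mathcal H$ fixing $0$. Thus $r(x)\le2\|x\|$. An *average* of $\mathcal T$ is a finite or countable sum

$$S=\sum_iw_iPT_i,\qquad T_i\in\mathcal T,\quad w_i\ge0,\quad\sum_iw_i=1,$$

with repetitions allowed. The principal case is $V=\mathcal H=\mathbb R^d$, where $P=I$. The general case describes iterations confined to a subspace containing a common fixed point.

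The letters $c,K$ denote positive constants depending only on $d$, unless stated otherwise. For $0<t\le1$, put $\ell(t)=1+\log(1/t)$ and

$$\Phi(t)=\begin{cases}t^2,&d=2,\\ t^2/\ell(t),&d=3,\\ t^{(d+1)/2},&d\ge4,\end{cases}\qquad\Gamma(t)=\begin{cases}1,&d=2,\\ \ell(t),&d=3,\\ t^{3-d},&d\ge4.\end{cases}$$

Then $\Phi$ is increasing, $\Phi(t/2)\ge c\Phi(t)$, and $\Gamma(\sqrt t)/t^2\le1/\Phi(t)$.

If $T$ is nonexpansive, then $A=(I-T)/2$ is firmly nonexpansive:

$$\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle.\tag{2.1}$$

The following is a form of Zarantonello's inequality.

**Lemma 2.1.** *Let $A:V\to\mathcal H$ satisfy (2.1), and let $X,X'$ be independent, identically distributed, bounded random vectors in $V$. Then*

$$\|A(\mathbb EX)-\mathbb EAX\|^2\le\tfrac12\mathbb E\langle AX-AX',X-X'\rangle.$$

*Proof.* Put $m=\mathbb EX$. By Jensen's inequality and (2.1), the left side is at most $\mathbb E\langle AX-Am,X-m\rangle=\mathbb E\langle AX,X-m\rangle$. This equals the right side. □

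Let $\Sigma$ be the boundary of $B_3$, with normalized surface measure $\sigma$. For $u\in\Sigma$ and $0<t\le6$, the cap $\Sigma(u,t)=\{v\in\Sigma:\|v-u\|\le t\}$ has measure between $ct^{d-1}$ and $Kt^{d-1}$. Let $\nu_{u,t}$ be the uniform probability measure on this cap.

Similarly, if $x$ is uniform on the sphere of radius $s\ge1/2$ about $0$ and $e$ is a unit vector of $V$, then

$$\mathbb P\{\langle x,e\rangle>s-h\}\le Kh^{(d-1)/2},\qquad h>0.\tag{2.2}$$

**Lemma 2.2.** *Let $f:\Sigma\to\mathbb R$ be Lipschitz and $0<\rho\le1$. For $u\in\Sigma$ and $\rho\le t\le6$,*

$$\Big|\int f\,d\nu_{u,t}\Big|^2\le K\Gamma(\rho)\int(f^2+|\nabla f|^2)\,d\sigma.$$

*Proof.* For $t\ge1$, use the Cauchy–Schwarz inequality. Let $t<1$ and $k=d-1$. Orthogonal projection onto $u^\perp$ is a bi-Lipschitz map of $\Sigma(u,1)$ onto a ball $\Omega\subset\mathbb R^k$ centered at $0$. It sends $\Sigma(u,t)$ to a concentric ball of radius comparable to $t$. In these coordinates, the potential estimate [7, Lemma 7.16] gives

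$$|f(y)|\le K\int_\Omega|f|+K\int_\Omega|y-z|^{1-k}|\nabla f(z)|\,dz\quad\text{for almost all }y\in\Omega.$$

The mean of $|y-z|^{1-k}$ over $y$ in the smaller ball is at most $K(t+|z|)^{1-k}$. Moreover,

$$\int_\Omega(t+|z|)^{2-2k}\,dz\le K\Gamma(t)\le K\Gamma(\rho).$$

Averaging over $y$ and applying the Cauchy–Schwarz inequality proves the assertion. □

**Lemma 2.3** (see [17])**.** *Let $F$ be $\eta$-strongly monotone and $L$-Lipschitz, let $0<\mu<2\eta/L^2$, and put $\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}$. For $0\le\alpha\le1$, the mapping $I-\alpha\mu F$ is $(1-\tau\alpha)$-Lipschitz.*

**Lemma 2.4** (see [11])**.** *Suppose $a_n,c_n\ge0$, $\gamma_n\in[0,1]$, and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n+c_n$. If $\sum\gamma_n=\infty$, $\limsup b_n\le0$ and $\sum c_n<\infty$, then $a_n\to0$.*

## 3. Property $(\mathscr A)$ with a modulus

### 3.1. Barycenters over caps

Averaging a nonexpansive mapping over a cap of radius $\rho$ may change its values by an amount of order $\rho$. For a firmly nonexpansive mapping, each value on $B_2$ is nevertheless within order $\rho^2$ of an average over some cap of radius at least $\rho$.

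**Lemma 3.1.** *Let $J:V\to V$ be firmly nonexpansive, $u_0\in B_2$ and $0<\rho\le1$. There are $u\in\Sigma$ and $t\in[\rho,6]$ such that*

$$\Big\|Ju_0-\int J\,d\nu_{u,t}\Big\|\le\frac{\rho^2}4.$$

*Proof.* Define $G:B_3\to V$ by

$$G(su)=Ju_0-\int J\,d\nu_{u,\,6-(6-\rho)s},\qquad u\in\Sigma,\quad0\le s\le1.$$

Since $\nu_{u,6}=\sigma$ for every $u$, this mapping is well defined and continuous. If it has a zero, we are done.

Otherwise, send $z\in B_3$ to the point where the ray from $u_0$ in the direction $G(z)$ meets $\Sigma$. By Brouwer's theorem, this continuous mapping has a fixed point $u$. Then $u\in\Sigma$, and $G(u)$ is a positive multiple of $u-u_0$.

For $v\in\Sigma(u,\rho)$, put $h=Jv-Ju_0$. Firm nonexpansiveness gives

$$\langle h,u-u_0\rangle=\langle h,v-u_0\rangle+\langle h,u-v\rangle\ge\|h\|^2-\rho\|h\|\ge-\rho^2/4.$$

Integrating against $\nu_{u,\rho}$, we get $\|G(u)\|\,\|u-u_0\|\le\rho^2/4$. Since $\|u-u_0\|\ge1$, the assertion follows. □

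### 3.2. A maximal inequality

**Theorem 3.2.** *There is a constant $K_0=K_0(d)$ with the following property. Let $S=\sum_iw_iPT_i$ be an average of a family, let $\delta>0$, and put $Z=\{x\in B_1:\|x-Sx\|\le\delta\}$. For $0<\varepsilon\le1$,*

$$\sum\Big\{w_i:\ \max_{x\in Z}\|x-T_ix\|\ge\varepsilon\Big\}\le K_0\frac{\delta}{\Phi(\varepsilon)}.$$

*Proof.* Consider the resolvent $J=(I+\delta^{-1}(I-S))^{-1}$. It is defined on all of $V$ by the contraction principle, it is firmly nonexpansive because $I-S$ is monotone, and $J0=0$. Every $x\in Z$ equals $J(x+\delta^{-1}(x-Sx))$. Hence

$$Z\subseteq J(B_2).\tag{3.1}$$

Put $A_i=(I-T_i)/2$, $a_i=A_i\circ J$, and

$$Q_i(u,v)=\langle a_i(u)-a_i(v),Ju-Jv\rangle.$$

By (2.1), $Q_i(u,v)\ge\|a_i(u)-a_i(v)\|^2$. Since $Ju-Jv\in V$ and $(I-S)Ju=\delta(u-Ju)$, we have

$$\sum_iw_iQ_i(u,v)=\frac\delta2\big\langle u-v-(Ju-Jv),\,Ju-Jv\big\rangle\le\delta\|u-v\|^2.\tag{3.2}$$

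Set $\rho=\sqrt\varepsilon$. Taking suprema over all $\nu=\nu_{u,t}$ with $u\in\Sigma$ and $\rho\le t\le6$, define

$$Y_i=\sup_\nu\Big\|A_i\Big(\int J\,d\nu\Big)\Big\|,\qquad M_i=\sup_\nu\Big\|\int a_i\,d\nu\Big\|^2,\qquad N_i=\sup_\nu\iint Q_i\,d\nu\,d\nu.$$

Lemma 2.1 gives $Y_i^2\le2M_i+N_i$.

We first estimate $M_i$. Let $a_{ij}$ be the coordinates of $a_i$ in an orthonormal basis of the separable closed span of its range. These countably many Lipschitz functions are simultaneously differentiable at almost every point of $\Sigma$. At such a point, apply (3.2) and Fatou's lemma to the difference quotients in $d-1$ orthonormal tangent directions. This gives

$$\sum_iw_i\sum_j|\nabla a_{ij}|^2\le(d-1)\delta.$$

Taking $v=0$ in (3.2) also gives $\sum_iw_i\|a_i(u)\|^2\le9\delta$ on $\Sigma$. Applying Lemma 2.2 to each $a_{ij}$ and summing, we obtain

$$\sum_iw_iM_i\le K\delta\,\Gamma(\rho).\tag{3.3}$$

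Next we estimate $N_i$. Let $s$ run through the numbers $\rho,2\rho,4\rho,\dots$ not exceeding $6$. Each $t\in[\rho,6]$ lies in some $[s,2s)$, and then $\Sigma(u,t)$ has diameter at most $4s$ and measure at least $cs^{d-1}$. Since $Q_i\ge0$,

$$N_i\le K\sum_ss^{2-2d}\iint_{\|v-v'\|\le4s}Q_i(v,v')\,d\sigma(v)\,d\sigma(v').$$

The domain of the double integral has measure at most $Ks^{d-1}$. Thus (3.2) yields

$$\sum_iw_iN_i\le K\delta\sum_ss^{3-d}\le K\delta\,\Gamma(\rho).\tag{3.4}$$

Finally, suppose that $\|x-T_ix\|\ge\varepsilon$ for some $x\in Z$, so that $\|A_ix\|\ge\varepsilon/2$. By (3.1) and Lemma 3.1, the point $x$ is within $\varepsilon/4$ of one of the barycenters $\int J\,d\nu$. As $A_i$ is nonexpansive, $Y_i\ge\varepsilon/4$. By (3.3) and (3.4), the total weight of such indices is at most

$$\frac{16}{\varepsilon^2}\sum_iw_iY_i^2\le\frac{K\delta\,\Gamma(\sqrt\varepsilon)}{\varepsilon^2}\le\frac{K\delta}{\Phi(\varepsilon)}.\qquad\square$$

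### 3.3. Choice of the weights

Adding a mapping to an average can create new approximate fixed points by cancellation. We therefore choose the weights for all tolerances simultaneously.

**Proposition 3.3.** *Let $\mathcal T$ be a family. For $k$ in a finite or countable set, let $R_k>0$, $0<\varepsilon_k\le1$ and $W_k>0$, with $\sum_kW_k=1$. There is an average $S=\sum_kW_kU_k$, where $U_k$ is an average of at most $K\varepsilon_k^{-d}$ members of $\mathcal T$, such that for every $k$,*

$$x\in B_{R_k},\quad r(x)\ge\varepsilon_kR_k\quad\Longrightarrow\quad\|x-Sx\|\ge cW_kR_k\Phi(\varepsilon_k).$$

*Proof.* Let $E_k=\{x\in B_{R_k}:r(x)\ge\varepsilon_kR_k\}$. Take a maximal $\varepsilon_kR_k/8$-separated subset of $E_k$; it has at most $K\varepsilon_k^{-d}$ points. For each of them, choose $T_{k,i}\in\mathcal T$ moving it by more than $3\varepsilon_kR_k/4$. If $E_k$ is empty, choose one arbitrary member of $\mathcal T$. Since $I-T_{k,i}$ is $2$-Lipschitz,

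$$\max_i\|x-T_{k,i}x\|>\varepsilon_kR_k/2,\qquad x\in E_k.\tag{3.5}$$

Let $\Delta$ be the set of arrays $\omega=(\omega_{k,i})$ with $\omega_{k,i}\ge0$ and $\sum_i\omega_{k,i}=1$ for every $k$. It is convex, and compact in the product topology. The average

$$S_\omega=\sum_kW_k\sum_i\omega_{k,i}PT_{k,i}$$

depends continuously on $\omega$, uniformly on bounded sets. Put $\delta_k=W_kR_k\Phi(\varepsilon_k/2)/(2K_0)$ and

$$g_{k,i}(\omega)=\max_{x\in B_{R_k}}\big(\delta_k-\|x-S_\omega x\|\big)_+\big(\|x-T_{k,i}x\|-\varepsilon_kR_k/2\big)_+.$$

These functions are continuous. By the Schauder–Tychonoff theorem, the self-mapping

$$\omega_{k,i}\longmapsto\frac{\omega_{k,i}+g_{k,i}(\omega)}{1+\sum_jg_{k,j}(\omega)}$$

of $\Delta$ has a fixed point $\omega$. At this point, $g_{k,i}=\omega_{k,i}\sum_jg_{k,j}$.

Suppose $\sum_jg_{k,j}>0$ for some $k$. Then $g_{k,i}>0$ whenever $\omega_{k,i}>0$, so the terms of the $k$th block with $g_{k,i}>0$ have total weight $W_k$. On the other hand, Theorem 3.2 applied to the rescaled mappings $x\mapsto T(R_kx)/R_k$ bounds this weight by

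$$K_0\frac{\delta_k/R_k}{\Phi(\varepsilon_k/2)}=\frac{W_k}2.$$

This contradiction shows that all $g_{k,i}(\omega)$ vanish. By (3.5), $\|x-S_\omega x\|\ge\delta_k$ on $E_k$. □

Taking a single index, we obtain our first main result.

**Theorem 3.4.** *For every family $\mathcal T$ and every $0<\varepsilon\le1$, there is a finite average $S$ such that*

$$x\in B_1,\quad r(x)\ge\varepsilon\quad\Longrightarrow\quad\|x-Sx\|\ge c\,\Phi(\varepsilon).$$

One countable average can serve all tolerances and all bounded sets.

**Theorem 3.5.** *Let $\varphi:[0,1]\to[0,\infty)$ be nondecreasing, vanish exactly at $0$, and satisfy*

$$\int_0^1\frac{\varphi(t)}{\Phi(t)}\,\frac{dt}t<\infty.\tag{3.6}$$

*Every family $\mathcal T$ has an average $S$ such that, for each $R\in\mathbb N$,*

$$\|x-Sx\|\ge c_R\,\varphi\Big(\frac{r(x)}{2R}\Big),\qquad x\in B_R,\tag{3.7}$$

*where $c_R>0$ depends only on $R$, $d$ and $\varphi$.*

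*Proof.* By monotonicity and $\Phi(t/2)\ge c\Phi(t)$, condition (3.6) is equivalent to $\sum_{j\ge0}\varphi(2^{-j})/\Phi(2^{-j})<\infty$. Apply Proposition 3.3 to the pairs $(j,R)$, with radius $R$, tolerance $2^{-j}$ and weight

$$W_{j,R}=\kappa2^{-R}\varphi(2^{-j})/\Phi(2^{-j}),$$

where $\kappa$ normalizes the sum. Let $x\in B_R$ with $r(x)>0$, and choose $j\ge0$ with $2^{-j-1}<r(x)/(2R)\le2^{-j}$. Then $r(x)>2^{-j}R$, so $\|x-Sx\|\ge c\kappa2^{-R}R\,\varphi(2^{-j})$. This implies (3.7). □

In particular, $\operatorname{Fix}(S)=\operatorname{Fix}(\mathcal T)$. The normalized partial sums of $S$ converge to it uniformly on bounded sets. Hence $\mathcal T$ has Property $(\mathscr A)$ with respect to them, uniformly in $\lambda$.

## 4. Sharpness of the modulus

Recall the exponent $p$ from (1.4), and note that $\Phi(t)=t^p$ for $d\ne3$. The next result shows that Theorem 3.4, as stated, is sharp for every $d\ge2$.

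**Theorem 4.1.** *Let $0<\varepsilon\le1/2$.*

(a) *For $V=\mathcal H=\mathbb R^d$, there is a family of metric projections such that every average $S$ admits $x\in B_1$ with $r(x)\ge\varepsilon$ and $\|x-Sx\|\le K\varepsilon^p$.*

(b) *For $V=\mathbb R^3\subset\mathcal H=\mathbb R^4$, there is a family such that every average $S$ admits $x\in B_1$ with $r(x)\ge\varepsilon$ and $\|x-Sx\|\le\varepsilon^2/\ell(\varepsilon)$.*

*Proof.* (a) For $d=2$, take the projections onto the two lines through $0$ with unit normals $n_\pm=(\varepsilon,\pm\sqrt{1-\varepsilon^2})$. The matrix

$$I-S=wn_+n_+^{\mathsf T}+(1-w)n_-n_-^{\mathsf T}$$

is positive semidefinite, with first diagonal entry $\varepsilon^2$. It therefore has a unit eigenvector $x=(\xi,\zeta)$ with eigenvalue at most $\varepsilon^2$. Also $r(x)=\varepsilon|\xi|+\sqrt{1-\varepsilon^2}\,|\zeta|\ge\varepsilon$.

For $d\ge3$, take the projections onto all half-spaces $\{x:\langle x,e\rangle\le1/2\}$ with $\|e\|=1$. On the sphere of radius $1/2+\varepsilon$ we have $r(x)=\varepsilon$. By (2.2), each projection has mean residual at most $K\varepsilon^{(d+1)/2}$ on this sphere. By the triangle inequality so does $S$, and a suitable $x$ exists.

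(b) Put $a=\log(1+1/\varepsilon)$. Then $a\ge1$ and $2a\ge\ell(\varepsilon)$. Define Lipschitz functions $g,b$ on $\mathbb R$ by $g(0)=b(0)=0$ and

$$g'(s)=\frac{\varepsilon}{a(1+\varepsilon-s)}\mathbf 1_{[0,1]}(s),\qquad b'(s)=g'(s)^2.$$

Let $f$ be a unit vector orthogonal to $V$. For each unit vector $e\in V$, set

$$T_ex=x-b(\langle x,e\rangle)e-g(\langle x,e\rangle)f.$$

Since $0\le g'\le1$, the curve $s\mapsto(s-b(s))e-g(s)f$ has squared speed $1-g'^2+g'^4\le1$. The component of $x$ orthogonal to $e$ is unchanged. Thus $T_e$ is nonexpansive, and $T_e0=0$.

On the unit sphere of $V$, we have $r(x)\ge g(1)=\varepsilon$. If $x$ is uniform on this sphere, then $\langle x,e\rangle$ is uniform on $[-1,1]$. Hence

$$\mathbb E\|x-PT_ex\|=\frac12\int_0^1b(s)\,ds\le\frac{\varepsilon^2}{2a^2}\int_0^1\frac{ds}{1+\varepsilon-s}=\frac{\varepsilon^2}{2a}.$$

We conclude as in (a). □

For $d\ge4$, the integral test in Theorem 3.5 is also necessary, and a single family shows this.

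**Theorem 4.2.** *Let $d\ge4$. There is a family of nonexpansive self-mappings of $\mathbb R^d$ with the following property. If $\varphi:[0,1]\to[0,\infty)$ is nondecreasing, $0<\kappa\le1/2$, and some average satisfies $\|x-Sx\|\ge\kappa\varphi(\kappa r(x))$ on $B_1$, then (3.6) holds.*

*Proof.* For $j\ge2$ and $\|e\|=1$, put $t_j=2^{-j}$ and

$$T_{j,e}x=x-\min\big\{t_j,\ (\langle x,e\rangle-\tfrac12-t_j)_+\big\}e.$$

These mappings are nonexpansive and fix $0$. Let $W_j$ be the total weight that $S$ gives to the mappings with first index $j$.

Fix $k\ge2$ and consider the sphere of radius $1/2+2t_k$, which lies in $B_1$. On it, $r(x)\ge t_k$. The mappings with $j<k$ fix this sphere pointwise. By (2.2), a mapping with $j\ge k$ has mean residual at most $Kt_jt_k^{(d-1)/2}$ there. Therefore

$$\kappa\varphi(\kappa t_k)\le K\Phi(t_k)\sum_{j\ge k}2^{k-j}W_j.$$

Since $\sum_k\sum_{j\ge k}2^{k-j}W_j\le2$, the series $\sum_k\varphi(\kappa t_k)/\Phi(\kappa t_k)$ converges. By monotonicity, this gives (3.6). □

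## 5. Convergence rate of the algorithm

In this section, $V=\mathcal H=\mathbb R^d$ with $d\ge2$.

**Theorem 5.1.** *Every family $\mathcal T$ has an average $S$ with the following property. Let $F,\mu,\tau$ be as in Lemma 2.3, let $\theta_n=\theta\in[0,1)$, and let $\alpha_n=\min\{1,2/(\tau n)\}$. Suppose that, for some $M$,*

$$\|S_nx-Sx\|\le Mn^{-2}(1+\|x\|)\qquad\text{for all }x\text{ and }n.\tag{5.1}$$

*Then, for every $x_1$, the sequence (1.2) converges to the solution $x^*$ of (1.1), and*

$$\sup_\lambda\|x_n-T_\lambda x_n\|=O\Big(\big(n^{-1}\log^3n\big)^{1/p}\Big).$$

Condition (5.1) holds for normalized partial sums of $S$ that discard weight $O(n^{-2})$.

*Proof.* Apply Theorem 3.5 with $\varphi(t)=t^p/\ell(t)^3$. By Lemma 2.3 and (5.1), the numbers $z_n=\max\{\|x_n\|,\mu\|F0\|/\tau,1\}$ satisfy $z_{n+1}\le(1+2Mn^{-2})z_n$. Thus $\{x_n\}$ lies in some $B_R$ with $R\in\mathbb N$, and $\{Fy_n\}$ is bounded.

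We estimate $D_n=\|x_{n+1}-x_n\|$ as Sabach and Shtern do in [15]. Since $|\alpha_n-\alpha_{n-1}|=O(n^{-2})$, Lemma 2.3 and (5.1) give, for large $n$,

$$D_n\le(1-2/n)D_{n-1}+O(n^{-2}).$$

Multiplying by $n(n-1)$ and summing shows that $D_n=O(1/n)$. Also $\|x_{n+1}-y_n\|=O(1/n)$. It follows from (1.2) and (5.1) that $\|x_n-Sx_n\|=O(1/n)$.

By (3.7), the numbers $t_n=r(x_n)/(2R)$ satisfy $\varphi(t_n)=O(1/n)$. Either $t_n\le1/n$, or $\ell(t_n)\le1+\log n$. The stated rate follows in both cases.

In particular, all cluster points of $\{x_n\}$ lie in $\operatorname{Fix}(\mathcal T)$, so $\limsup\langle Fx^*,x^*-x_{n+1}\rangle\le0$. Finally,

$$\|x_{n+1}-x^*\|^2\le(1-\tau\alpha_n)\|x_n-x^*\|^2+2\mu\alpha_n\langle Fx^*,x^*-x_{n+1}\rangle+O(n^{-2}),$$

and Lemma 2.4 gives $x_n\to x^*$. □

Call a sequence of averages $S_n=\sum_iw_{n,i}T_i$ *dominated* if $w_{n,i}\le w_i$ for some summable sequence $\{w_i\}$. This includes constant sequences. It also includes normalized partial sums of any lengths, in particular those used in [16, Theorem 5.11].

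**Theorem 5.2.** *There is a family of projections onto half-spaces of $\mathbb R^d$ with the following property. Let $\{S_n\}$ be a dominated sequence of averages, let $\alpha_n,\theta_n\in[0,1]$ with $\sum\alpha_n=\infty$, and let $q>1/p$. Then there is $u\in\mathbb R^d$ such that the sequence (1.2), with $Fx=x-u$, $\mu=1$ and $x_1=u$, satisfies*

$$\sup_\lambda\|x_n-T_\lambda x_n\|>n^{-q}\qquad\text{for infinitely many }n.$$

*Proof.* The iteration reads $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$.

*The case $d\ge3$.* Take the projections onto all half-spaces $\{x:\langle x,e\rangle\le1\}$ with $\|e\|=1$. Then $r(x)=(\|x\|-1)_+$. Let $e_i$ be the normal belonging to $T_i$.

Consider $u=\frac32e$, where $e$ is a unit vector. Since $e$ is a common fixed point, induction gives $\|y_n-e\|\le\|x_n-e\|\le1/2$. The angle between $y_n$ and $e$ is therefore at most $\pi/6$, so $\langle u,y_n/\|y_n\|\rangle\ge5/4$. Put $h_n=\|x_n\|-1$ and $b_n=\|x_n-y_n\|\le r(x_n)$. Taking the inner product of $x_{n+1}$ with $y_n/\|y_n\|$, and using $\|u-y_n\|\le1$, we obtain

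$$h_{n+1}\ge\frac{\alpha_n}4+(1-\alpha_n)(h_n-b_n),\qquad\|x_{n+1}-x_n\|\le b_n+\alpha_n.\tag{5.2}$$

By induction, $h_n=r(x_n)\ge0$ and $h_{n+1}\ge\alpha_n/4$. The assertion follows at once if $\alpha_n>4n^{-q}$ infinitely often. We may thus assume that $\alpha_n\le4n^{-q}$ for all large $n$.

Fix $0<\gamma<\min\{q,qp-1\}$. Since $\sum\alpha_n=\infty$, there are infinitely many powers of two $N$ with $\sum_{N\le n<2N}\alpha_n\ge N^{-\gamma}$. Take a large such $N$ and put $\varepsilon=N^{-q}\le1/8$.

Cut $[N,2N)$ into consecutive intervals on each of which the sum of the $\alpha_n$ lies in $[24\varepsilon,28\varepsilon]$, leaving a remainder with sum less than $24\varepsilon$. For large $N$ there are at least $N^{-\gamma}/(56\varepsilon)$ intervals. One of them, say $[m,m')$, therefore has

$$m'-m\le56N^{1+\gamma}\varepsilon.$$

For a unit vector $v$, define

$$\beta(v)=\sum_iw_i\big(\langle v,e_i\rangle-1+30\varepsilon\big)_+.$$

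If $\|x-v\|\le30\varepsilon$, then $\|x-S_nx\|\le\beta(v)$ for every $n$. By (2.2), the mean of $\beta$ is at most $K_1\varepsilon^p$, where $K_1$ depends only on $d$ and $\sum w_i$. Hence the closed set $E=\{\beta\le2K_1\varepsilon^p\}$ has normalized measure at least $1/2$. Since $1+\gamma<qp$, we have $(m'-m)\beta(v)\le\varepsilon$ on $E$ when $N$ is large.

We claim that if $v=x_m/\|x_m\|\in E$, then $h_n>\varepsilon$ for some $n\in[m,m']$. Suppose not. The second inequality in (5.2) gives inductively

$$\|x_n-v\|\le\varepsilon+28\varepsilon+(n-m)\beta(v)\le30\varepsilon,\qquad b_n\le\beta(v)$$

throughout this interval. The first gives $h_{n+1}\ge h_n-b_n+\alpha_n/8$. Summing, we get $h_{m'}\ge-\varepsilon+3\varepsilon$, a contradiction.

It remains to choose $e$. The point $x_m$ is a $\frac32$-Lipschitz function of $e$, and $\|x_m\|\ge1$. Thus $\Pi(e)=x_m/\|x_m\|$ is a $\frac32$-Lipschitz self-mapping of the unit sphere. As $\langle\Pi(e),e\rangle>0$, it is homotopic to the identity, and hence onto. Consequently, $\Pi^{-1}(E)$ has normalized measure at least $\frac12(\frac23)^{d-1}$.

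This bound is independent of $N$, so some $e$ belongs to $\Pi^{-1}(E)$ for infinitely many $N$. For each of these, the claim gives $n\in[N,2N]$ with $r(x_n)>N^{-q}\ge n^{-q}$.

*The case $d=2$.* Take the projections onto the half-planes

$$H_k^\pm=\{(\xi,\zeta):2^{-k}(\xi-1/k)\pm\zeta\le0\},\qquad k\ge1.$$

Let $x=(\xi,\zeta)$. The formula for the distance to a half-plane gives

$$|\zeta|\le r(x),\qquad\xi-1/k\le2^{k+1}r(x)\quad(k\ge1),\tag{5.3}$$

where the first inequality comes from letting $k\to\infty$.

If $x\notin H_k^\pm$, then $1/k-\xi<2^kr(x)$. Adding (5.3) with $k+1$ in place of $k$, we get

$$\frac1{k(k+1)}\le5\cdot2^kr(x).$$

Choose $0<\gamma<1$ with $q(1+\gamma)>1$. The last inequality implies $2^{-k}\le K_\gamma r(x)^\gamma$. The first coordinate of the displacement caused by $H_k^\pm$ has modulus at most $2^{-k}r(x)$. Thus the first coordinate $b_n$ of $x_n-y_n$ satisfies

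$$0\le b_n\le K_\gamma r(x_n)^{1+\gamma}.$$

Take $u=(1,0)$, and suppose that $r(x_n)\le n^{-q}$ for all large $n$. Then $\sum b_n<\infty$. The first coordinates $\xi_n$ of the iterates satisfy

$$1-\xi_{n+1}=(1-\alpha_n)(1-\xi_n+b_n).$$

Lemma 2.4 gives $\xi_n\to1$. This contradicts (5.3) for $k=2$, since $r(x_n)\to0$. □

## 6. Examples

### 6.1. The weights matter

Summability and positivity of the weights give no power modulus, even for discs in the plane.

**Example 6.1.** In [16, Example 6.3], the mapping $T_i$ is the projection onto the unit disc centered at $a_i=(1+1/i,0)$, and $w_i=2^{-i}$. For $m\ge2$, take $x=(2-\cos\phi,\sin\phi)$ with $2\cos\phi=1-1/m$. Then

$$\|x-a_i\|^2=1+\Big(1-\frac1i\Big)\Big(\frac1m-\frac1i\Big).$$

Thus $x$ belongs to the first $m$ discs, and

$$\|x-Sx\|\le2^{-m},\qquad r(x)=\sqrt{1+1/m}-1\ge\frac1{3m}.$$

For these weights, a residual $\delta$ for $S$ guarantees no better than order $1/\log(1/\delta)$ for the family. After translating a common point to the origin, Theorem 3.5 supplies weights for the same discs that guarantee $O(\delta^{1/2}\log(1/\delta))$ on bounded sets.

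### 6.2. Finite dimension is needed

In infinite dimensions, averages may fail to give even the qualitative Property $(\mathscr A)$.

**Example 6.2.** Let $\mathcal E$ be an uncountable collection of infinite subsets of $\mathbb N$ with pairwise finite intersections. For $E\in\mathcal E$, let $T_E$ be the orthogonal projection of $\ell_2$ that sets the coordinates in $E$ to zero.

Any sequence $\{S_n\}$ of countable convex combinations involves only countably many sets $E_1,E_2,\dots$. Choose $E\in\mathcal E$ different from all of them. For each $j$, all but finitely many basis vectors $e_m$ with $m\in E$ are fixed by $T_{E_1},\dots,T_{E_j}$. We can therefore choose $m_n\in E$ with

$$\|e_{m_n}-S_ne_{m_n}\|\le1/n,\qquad\text{whereas}\qquad\|e_{m_n}-T_Ee_{m_n}\|=1.$$

Hence $\{T_E\}$ does not have Property $(\mathscr A)$ with respect to any sequence of its averages.
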